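# A direct proof of the minimum condition for a constrained and non-smooth hydrothermal problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hydrothermal optimization; Pumped storage; Coordination function; Calculus of variations

**Abstract.** Bayón, Grau, Ruiz and Suárez obtained a necessary condition for piecewise $C^1$ minimizers of a hydrothermal problem with pumped storage and power bounds. This paper proves it with one explicit family of variations, using no maximum principle, no generalized gradients and no splitting into operating regimes. The hypotheses are theirs, with two tacit ones spelled out: the demand is continuous, and the power at shut down lies strictly between the bounds. The set of shut-down times may be arbitrary.

## 1. Introduction

This paper concerns the cheapest joint operation of a thermal plant and a hydro-plant over a period $[0,T]$. Let $z(t)$ be the volume of water discharged up to time $t$, and let $H(t,z(t),z'(t))$ be the hydraulic power. The thermal plant supplies the rest of the demand $P_d(t)$, at a cost given by a function $\Psi$. One therefore minimizes

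$$F(z)=\int_0^T L(t,z(t),z'(t))\,dt,\qquad L(t,z,z')=\Psi\big(P_d(t)-H(t,z,z')\big),\tag{1.1}$$

subject to

$$z(0)=0,\qquad z(T)=b.\tag{1.2}$$

Throughout, $G[z](t)$ stands for $G(t,z(t),z'(t))$.

Bayón, Grau, Ruiz and Suárez [1] start from two earlier results of theirs, recalled here only for comparison. The first, obtained in [2] by optimal control, concerns smooth data and the *coordination function*

$$\mathbb Y_q(t)=-L_{z'}[q](t)\,\exp\left(-\int_0^t\frac{H_z[q]}{H_{z'}[q]}\,ds\right).\tag{1.3}$$

**Theorem 1** ([2], as quoted in [1]). *Let $q$ solve the smooth problem with bounds $0\le H\le P_d$. Then $\mathbb Y_q$ equals a positive constant $K$ where neither bound is active, is at most $K$ on the lower bound, and is at least $K$ on the upper bound.*

In a pumped-storage plant, $H_{z'}$ jumps at $z'=0$, where generation ($z'>0$) meets pumping ($z'<0$). Superscripts $+$ and $-$ will denote right and left derivatives in $z'$. The second result was obtained in [3] with Clarke's gradient.

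**Theorem 2** ([3], as quoted in [1]). *Let $q$ solve the pumped-storage problem without power bounds. Then, for some $K>0$,*

$$-L^+_{z'}[q](t)\le K-\int_0^tL_z[q]\,ds\le -L^-_{z'}[q](t).$$

The main result of [1], its Theorem 3, allows both the bounds and the jump. Its proof is written for a single shut-down interval. It applies Theorem 1 on each side of that interval, separates four sequences of regimes, and uses Theorem 2 to match the two constants. The same authors treat related problems by the nonsmooth maximum principle [4]; see also [5]. General necessary conditions for nonsmooth mixed constraints appear in [6,7]. We know of no earlier proof that is independent of such optimality theorems.

The proof below uses only one-sided derivatives, compactness and dominated convergence. We regard the power bounds as bounds on $L$ itself, and we use the exponential in (1.3) as an integrating factor for the variations. One identity then gives both the admissibility of a variation and its effect on the cost, in every regime. The constant $K$ is chosen once for the whole period.

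The ingredients have known sources. The function (1.3) comes from [1,2], and exponential weights of this kind are classical in variable-head scheduling [8]. Testing with the difference of two bumps is the usual proof of du Bois-Reymond's lemma; see [9] for a nonsmooth use of that lemma. Adding a small strictly inward direction is the device associated with Mangasarian and Fromovitz [10].

Section 2 contains the complete proof. Section 3 derives a smooth transition property under further conditions on $L_{z'}$, and Section 4 gives two examples.

## 2. Statement of the problem and proof of the minimum condition

Put $H_s(t)=\min\{H_{\max},P_d(t)\}$, and let $\widehat C^1$ denote the continuous, piecewise $C^1$ functions. Problem $(P)$, called $(P_3)$ in [1], is to minimize $F$ over

$$\Theta=\{z\in\widehat C^1[0,T]:\ z(0)=0,\ z(T)=b,\ H_{\min}\le H[z]\le H_s\}.$$

We assume the following.

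- **(A1)** $L$ and $L_z$ are continuous, and $L_{z'}(t,z,\cdot)$ is nondecreasing and continuous apart from a possible jump at $0$.
- **(A2)** $\Psi$ is convex and strictly increasing, $H_{z'}^\pm>0$, and $H_z(t,z,0)=0$.
- **(A3)** $P_d$ is continuous and $H_{\min}<H_s(t)$.

Conditions (A1) and (A2) are those of [1], except that convexity need not be strict. Condition (A3) is tacit there. So is the condition

$$H_{\min}<H(t,z,0)<H_s(t),\tag{S}$$

which says that an idle plant is able both to pump and to generate. In this section (S) is needed only for assertion (i) below, which is false without it (Section 4). All conditions need only hold for $z$ and $z'$ in open intervals containing, respectively, the values of the solution and those of its derivative together with $0$.

Let $\mathbb Y_q^\pm$ be (1.3) formed with one-sided derivatives. At a corner of $q$, our statements apply to each of the two values of $q'$.

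**Theorem 3.** *Assume (A1)–(A3), and let $q$ solve $(P)$. There is $K>0$ such that, for every $t\in[0,T]$,*

$$H[q](t)<H_s(t)\ \Rightarrow\ \mathbb Y_q^+(t)\le K,\qquad\quad H[q](t)>H_{\min}\ \Rightarrow\ \mathbb Y_q^-(t)\ge K.\tag{2.1}$$

*In particular, the conclusions of [1, Theorem 3] hold:*

*(i) If $q'(t)=0$ and (S) holds, then $\mathbb Y_q^+(t)\le K\le\mathbb Y_q^-(t)$.*

*(ii) If $q'(t)\ne0$, then*

$$\mathbb Y_q(t)\ \begin{cases}\le K&\text{if }H[q](t)=H_{\min},\\ =K&\text{if }H_{\min}<H[q](t)<H_s(t),\\ \ge K&\text{if }H[q](t)=H_s(t).\end{cases}$$

**Proof.** Assertions (i) and (ii) are instances of (2.1), since $\mathbb Y_q^+=\mathbb Y_q^-$ where $q'\ne0$. We prove (2.1).

*Step 1: Restatement in terms of $L$.* The power bounds read $m\le L[z]\le M$, where

$$m=\Psi(P_d-H_s)<M=\Psi(P_d-H_{\min})$$

are continuous functions of $t$. Here $L=m$ means $H=H_s$, and $L=M$ means $H=H_{\min}$.

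Since $L$ is convex and strictly decreasing in $z'$, we have $L^-_{z'}\le L^+_{z'}<0$. As an infimum of continuous difference quotients, $L^+_{z'}$ is upper semicontinuous in $(t,z,z')$. Likewise $L^-_{z'}$ is lower semicontinuous. On compact sets, both therefore lie between two negative constants. It follows that

$$a:=L_z/L^\pm_{z'}=H_z/H^\pm_{z'}$$

is a single continuous function. Indeed, for $z'\neq0$ the denominator $L^+_{z'}=L^-_{z'}$ is continuous, and the two quotients agree by the chain rule. At $z'=0$, both $H_z$ and the continuous function $L_z$ vanish.

Cut $[0,T]$ at the finitely many corners of $q$, and let $I$ be the disjoint union of the resulting closed intervals. Then $I$ is compact and $q'$ is continuous on $I$. Write

$$\ell=L[q],\qquad E(t)=\exp\Big(-\int_0^ta[q]\,ds\Big),\qquad\text{so that}\quad \mathbb Y_q^\pm=-E\,L^\pm_{z'}[q].$$

On $I$, the functions $\mathbb Y_q^+\le\mathbb Y_q^-$ lie between two positive constants. The first is lower semicontinuous and the second is upper semicontinuous.

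*Step 2: The variation.* Let $w$ be continuous on $I$, with

$$\int_0^Tw\,dt=0,\qquad w<0\ \text{ where }\ell=m,\qquad w>0\ \text{ where }\ell=M.\tag{2.2}$$

For small $\varepsilon\ge0$, put

$$h(t)=E(t)\int_0^tw\,ds,\qquad q_\varepsilon=q+\varepsilon h.$$

Then $q_\varepsilon\in\widehat C^1$ satisfies (1.2), and $h'+a[q]h=Ew$. Since $L_z$ is continuous, the right derivative in $\varepsilon$ is

$$\frac{\partial^+}{\partial\varepsilon}L[q_\varepsilon]=L_z[q_\varepsilon]\,h+L^\pm_{z'}[q_\varepsilon]\,h'=L^\pm_{z'}[q_\varepsilon]\cdot\big(h'+a[q_\varepsilon]\,h\big),\tag{2.3}$$

where $\pm$ is the sign of $h'(t)$, either sign serving if $h'(t)=0$. The first factor on the right is negative. The second is continuous in $(t,\varepsilon)$ and equals $Ew$ at $\varepsilon=0$.

For each $t_0\in I$, we claim that $L[q_\varepsilon](t)\ge m(t)$ for $(t,\varepsilon)$ near $(t_0,0)$. If $\ell(t_0)>m(t_0)$, this follows from continuity. Otherwise $w(t_0)<0$, so (2.3) is positive near $(t_0,0)$, and hence $L[q_\varepsilon](t)\ge\ell(t)\ge m(t)$. Reversing the signs gives the bound $M$. By compactness of $I$, we have $q_\varepsilon\in\Theta$ for all small $\varepsilon>0$.

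Thus $(F(q_\varepsilon)-F(q))/\varepsilon\ge0$. As (2.3) is bounded, dominated convergence gives $\int_0^T\mathbb Y_q^\pm\,w\,dt\le0$. The choice of sign matters only where $q'=0$. There $a[q]=0$, so $h'=Ew$ has the sign of $w$. With $w_\pm=\max\{\pm w,0\}$, we obtain

$$\int_0^T\mathbb Y_q^+\,w_+\,dt\le\int_0^T\mathbb Y_q^-\,w_-\,dt.\tag{2.4}$$

*Step 3: The constant.* If $\ell\equiv m$, take $K=\inf_I\mathbb Y_q^->0$. Otherwise take

$$K=\sup\{\mathbb Y_q^+(t):\ t\in I,\ \ell(t)>m(t)\}\in(0,\infty),$$

which gives the first half of (2.1). Suppose that the second half fails. Then, for some $k<K$, both open sets

$$U=\{\ell>m,\ \mathbb Y_q^+>k\},\qquad V=\{\ell<M,\ \mathbb Y_q^-<k\}$$

are nonempty. They are disjoint because $\mathbb Y_q^+\le\mathbb Y_q^-$. Choose continuous functions $\alpha,\beta\ge0$ on $I$, of integral $1$, that vanish outside $U$ and $V$ respectively. Put

$$\theta=\ell-\frac{m+M}{2},\qquad w=\alpha-\Big(1+\delta\int_0^T\theta\,dt\Big)\beta+\delta\theta .$$

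For small $\delta>0$ this $w$ satisfies (2.2): its integral is zero, $\alpha=0$ and $\theta<0$ where $\ell=m$, and $\beta=0$ and $\theta>0$ where $\ell=M$. As $\delta\to0$, we have $w_+\to\alpha$ and $w_-\to\beta$ uniformly. Hence (2.4) yields

$$k<\int_0^T\mathbb Y_q^+\,\alpha\,dt\le\int_0^T\mathbb Y_q^-\,\beta\,dt<k,$$

a contradiction. $\square$

The proof assumes nothing about the sets where the plant is idle or at a bound. They may have infinitely many components or contain the endpoints.

## 3. Smooth transition

For the problem without power bounds, Section 3 of [1] uses a separate family of variations to show that the plant passes between generation and pumping through an idle interval. For $(P)$, the corresponding property follows from (2.1).

**Theorem 4.** *Assume (A1)–(A3), and let $q$ solve $(P)$.*

*(i) If $L_{z'}(t,z,\cdot)$ is strictly increasing, then $q\in C^1[0,T]$.*

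*(ii) Suppose that (S) holds, and that $L^\pm_{z'}(t,z,0)$ are continuous in $(t,z)$ with $L^-_{z'}(t,z,0)<L^+_{z'}(t,z,0)$. Then between any instant of generation and any instant of pumping there is an interval of positive length on which $q'=0$.*

**Proof.** (i) Suppose that the one-sided derivatives of $q$ at $t_0$ are $p_1<p_2$, in either order. Then

$$H_{\min}\le H(t_0,q(t_0),p_1)<H(t_0,q(t_0),p_2)\le H_s(t_0).$$

Applying (2.1) to both values gives

$$L^-_{z'}(t_0,q(t_0),p_2)\le-K/E(t_0)\le L^+_{z'}(t_0,q(t_0),p_1),$$

which contradicts strict monotonicity.

(ii) The functions $g^\pm(t)=-E(t)L^\pm_{z'}(t,q(t),0)$ are continuous on $[0,T]$, and $g^+<g^-$. By (S), (2.1) and convexity,

$$q'(t)>0\ \Rightarrow\ K\le\mathbb Y_q(t)\le g^+(t),\qquad q'(t)<0\ \Rightarrow\ K\ge\mathbb Y_q(t)\ge g^-(t).$$

So $q'=0$ on the open set $W=\{g^+<K<g^-\}$. The mean $(g^++g^-)/2$ is above $K$ at an instant of generation and below $K$ at an instant of pumping. It equals $K$ at some time strictly between them, and that time belongs to $W$. $\square$

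## 4. Application to two examples

The model computed in [1] has a strictly convex quadratic cost $\Psi$ and

$$H(t,z,z')=\begin{cases}(A(t)-Bz)\,z'&\text{if }z'>0,\\ \mu z'&\text{if }z'\le0,\end{cases}$$

with $A$ affine and $B,\mu$ constant. Let $P_d$ be continuous and $H_{\min}<0<H_s$, and consider an operating range in which $\Psi'>0$ and $0<A(t)-Bz<\mu$. There $H$ is concave and strictly increasing in $z'$, so $L$ is strictly convex in $z'$. Also $H_z=-B\max\{z',0\}$ is continuous and vanishes at $z'=0$. Theorems 3 and 4 apply, and the plant is idle whenever

$$A(t)-Bq(t)<\frac{K}{E(t)\,\Psi'(P_d(t))}<\mu .$$

The second example shows that (S) must be read into [1, Theorem 3(i)]. Take

$$T=1,\qquad b=0,\qquad \Psi(x)=e^x,\qquad P_d(t)=1+t,\qquad H=\min\{z',2z'\},$$

and let $(H_{\min},H_{\max})$ be $(0,1)$ or $(-1,0)$. Conditions (A1)–(A3) hold, with strict convexity. Every admissible function is monotone with equal end values, so the solution is $q\equiv0$. Then $\mathbb Y_q^+=e^{1+t}$ and $\mathbb Y_q^-=2e^{1+t}$. The two-sided inequality in (i) would force $e^2\le K\le2e$, which is impossible. Statement (2.1) remains valid in both cases.

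## 5. Conclusions and perspectives

Under (A1)–(A3) and (S), the minimum condition of [1] follows from the identity (2.3) and a test with two bumps. Theorems 1 and 2 are not needed, and there are no constants to match across shut-down intervals.

The position of the jump enters the proof through the continuity of $H_z/H_{z'}$. This suggests trying the same variations on the problem proposed at the end of [1], where the jump lies along $z'=f(t,z)$, in the case where that quotient remains continuous.
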